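# A Sharp Inverse-Square-Logarithm Law for Multi-Vector Collaborative Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-Promoting Collaborative Metric Learning (DPCML) gives each user $C$ vectors and ranks items by their distance to the nearest one. We ask how fast the best such ranking approaches the Bayes-optimal one as $C$ grows. For items with a regular density in $\mathbb R^d$, we prove that the smallest achievable loss in One-way Partial AUC (OPAUC) is $(\kappa_d\Lambda^3+o(1))/(2\ln^2C)$. Here $\Lambda$ is the affine arclength of an explicitly described part of the optimal ROC curve. The constant $\kappa_d$ depends only on the dimension, with $\kappa_1=1$, $\kappa_2<1.01$, and $1\le\kappa_d\le\pi^2/6$ for all $d$. One minority interest is enough to make $\Lambda$ positive, and then the number of vectors must be squared to divide the loss by four. We also determine, to logarithmic order, the distance from an item to its nearest vector in every asymptotically optimal model. Finally, one extra coordinate that items do not use makes the rate polynomial.

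## 1 Introduction

Collaborative Metric Learning (CML) [1] embeds users and items in one Euclidean space and recommends nearby items. Bao et al. [2], [3] observe that a single user vector tends to serve a user's majority interest and miss the minority ones. Their model, DPCML, gives the user vectors $\boldsymbol g^1,\dots,\boldsymbol g^C$ and scores an item $x$ by $\min_c\|\boldsymbol g^c-x\|^2$. They identify the choice of $C$ as a central difficulty, and they analyze ranking quality through OPAUC.

Their argument for a larger $C$ is that the model class grows, so its best risk cannot increase. This does not say how much is gained. The score is the one used in vector quantization, which suggests a polynomial rate such as $C^{-2/d}$. Quantization, however, only needs distances to be small, whereas ranking needs them to be in the right order. We therefore study the following question.

> *How close to the optimal ranking can a user with $C$ vectors get, and how must the vectors be arranged?*

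**Contributions.** We answer this question asymptotically, for a fixed item embedding of full dimension.

- **A sharp law.** The best OPAUC regret, multiplied by $\ln^2C$, converges, and we identify the limit (Thm. 1). The constant is exact on the line, within 1% in the plane, and within a factor $\pi^2/6$ in every dimension (Prop. 1).
- **The role of minority interests.** A lower peak of preference inside the evaluated range forces this slow rate, however smooth the preferences are (Cor. 1).
- **The optimal arrangement.** Distances to the nearest vector scale as powers of $C$, with an exponent determined by the item's ideal rank (Thm. 2).
- **A remedy.** One spare coordinate gives a polynomial rate under the same assumptions (Prop. 2).

## 2 Prior Arts

### 2.1 Multi-vector Recommendation

Scoring an item by the best of several user vectors appears in Weston et al. [4]. Guo et al. [5] show that $k$ vectors make every $k$-set of individually accessible items jointly accessible. Recent work separates multi-vector from single-vector retrieval, both for approximating scores [6] and for ordering relevant documents above irrelevant ones [7]. These results describe what several vectors can do that one cannot. We measure how far several vectors remain from the optimum.

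### 2.2 Quantization

Zador's theorem [8], [9] gives the squared error of the best $C$ points as a dimensional constant, times a functional of the source, times $C^{-2/d}$. Thm. 1 has the same form, with a different rate and functional. We borrow the local-to-global plan of that theory and the cube-root allocation of Panter and Dite [10]. High-rate quantization has also been studied for detection [11]. There the detector may assign any score to each cell, which DPCML cannot do.

### 2.3 Approximation of ROC Curves

Clémençon and Vayatis [12] approximate the optimal ROC curve using scores with finitely many values. Affine arclength is the classical constant in polygonal approximation of convex curves [13]. To our knowledge, no sharp ranking rate was previously known for nearest-vector scores.

### 2.4 Distance Functions

The logarithm of a nearest-neighbor distance is a noisy reading of the log-density, a fact that underlies the Kozachenko–Leonenko estimator [14]. Our lower bound shows that no placement of the points removes this noise. Prop. 2 adapts the known idea of approximating with weighted points [15], [16].

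## 3 Preliminary

### 3.1 Ranking with Multiple User Vectors

Fix a user. As in [3], all embeddings lie in the closed ball $\mathbb B\subset\mathbb R^d$ of radius $r$. For a nonempty closed set $A$, write $D_A(x)=\operatorname{dist}(x,A)$ and $A_t=\{D_A\le t\}$. A DPCML user is a set $A\subset\mathbb B$ with $1\le|A|\le C$, and items are ranked by increasing $D_A$.

Positive and negative items have laws $P$ and $Q$, with densities $p$ and $q$.

**Assumption 1.** There is an open set $\Omega$, with closure in the interior of $\mathbb B$, such that:

- the $\ell$-neighborhood of $\partial\Omega$ has volume $O(\ell)$ as $\ell\to0$;
- $p$ and $q$ vanish outside $\Omega$ and are Lipschitz on $\Omega$;
- $\inf_\Omega q>0$.

The *preference* $\eta=p/q$ is then Lipschitz on $\Omega$ and bounded by some $M$.

### 3.2 One-way Partial AUC

Let $Y\sim Q$. Write $\eta(Y)=w(U)$, where $w$ is nonincreasing and right-continuous and $U$ is uniform on $(0,1)$. Thus $U$ is the *ideal rank* of the item, with ties broken arbitrarily. By the Neyman–Pearson lemma, the optimal ROC curve is $\mathrm{ROC}^*(b)=\int_0^bw$.

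A *score* is a real random variable $S$ with no atoms, defined jointly with $(Y,U)$. Its *rank* $V$ is its distribution function evaluated at $S$. Its ROC curve is $\mathrm{ROC}_S(b)=\mathbb E[w(U);V\le b]$, which is $M$-Lipschitz. For $S=D_A(Y)$ this is the usual curve, denoted $\mathrm{ROC}_A$.

Fix a false positive range $[0,\beta]$ with $0<\beta\le1$. The case $\beta=1$ is the ordinary AUC. Define

$$\mathrm{Reg}(S)=\int_0^\beta(\mathrm{ROC}^*-\mathrm{ROC}_S),\qquad \mathcal E(C)=\inf_{|A|\le C}\mathrm{Reg}(A),$$

where $\mathrm{Reg}(A)=\mathrm{Reg}(D_A(Y))$. Finally, let $\mu=-dw$, a measure of mass at most $M$, and let $v=-w'$, which exists almost everywhere. The *affine arclength* of $\mathrm{ROC}^*$ over $[a,b]$ is

$$\Lambda(a,b)=\int_a^bv(u)^{1/3}\,du .$$

## 4 Methodology

### 4.1 Motivating Example

Let $Q$ be uniform on $(0,1)$, and let $p$ be piecewise linear through

$$(0,0),\quad(\tfrac13,\tfrac{12}5),\quad(\tfrac23,0),\quad(\tfrac56,\tfrac65),\quad(1,0).$$

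This user has a majority interest at $1/3$ and a minority interest at $5/6$.

Informally, the difficulty is that a distance function has local minima only at its zeros. Serving the minority peak therefore makes its score nearly zero. All of $(1/6,1/2)$ should rank above that peak, so this whole interval must be packed with vectors. Inside it, preference can be expressed only through how densely they are packed.

Distances vary by a constant factor within each Voronoi cell. Two preference levels are thus distinguished only if their densities differ by a constant factor. With $C$ vectors there is room for about $\ln C$ levels.

The next two definitions make this picture precise.

### 4.2 Cores

**Definition 1 (Core).** A nonempty compact set $K\subset\mathbb B$ is a *core* if $P(K_t)=\mathrm{ROC}^*(Q(K_t))$ for every $t\ge0$ with $Q(K_t)<\beta$. The *critical rank* is

$$\alpha=\inf\{\min(Q(K),\beta):K\text{ is a core}\}.$$

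The ball $\mathbb B$ is always a core. Outside a core, distance already gives the optimal ranking on the evaluated range. Thus $\alpha$ measures the part of the ranking that must be expressed through density.

### 4.3 Density Codes

**Definition 2 (Code).** An *$H$-code* consists of a number $L\ge H^3$ and a random pair $(Z,\mathcal A)$, where $Z$ is uniform on $[0,1]$ and $\mathcal A\subset\mathbb R^d$ is nonempty and locally finite.

Let $X$ be independent of this pair and uniform on $[0,L]^d$. The *output* $\bar D$ is $D=D_{\mathcal A}(X)$ clipped to $[e^{-H/d},1]$. The *cost* is

$$\mathbb E[(Z'-Z)_+;\ \bar D'\le\bar D].$$

Here and below, primed random variables belong to an independent copy. Let $\Phi_d(H)$ be the infimum of the cost, and set

$$\kappa_d=\liminf_{H\to\infty}2H^2\Phi_d(H).$$

**Proposition 1.** For every $d$, $1\le\kappa_d\le\pi^2/6$. Moreover, $\kappa_1=1$ and $\kappa_2\le1+4/405$.

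## 5 Approximation Analysis

The proofs for this section and for Prop. 1 are in Appendix A.

**Theorem 1 (Inverse-Square-Logarithm Law).** Under Assumption 1,

$$\lim_{C\to\infty}(\ln C)^2\,\mathcal E(C)=\frac{\kappa_d}{2}\,\Lambda(0,\alpha)^3 .$$

**Corollary 1 (One Minority Interest Suffices).** Suppose also that $\Omega$ is connected and that $\eta$ has a strict local maximum at $x_0\in\Omega$, with

$$u_0:=Q(\eta>\eta(x_0))>0,\qquad Q(\eta\ge\eta(x_0))<\beta .$$

Then $\alpha\ge u_0$ and $\Lambda(0,u_0)>0$. Hence $\mathcal E(C)=\Theta(1/\ln^2C)$.

**Remark 1.** In Sec. 4.1, take $\beta>1/3$. The set $[1/6,1/2]\cup\{5/6\}$ is a core, so $\alpha=u_0=1/3$. Since $v=18/5$ on $(0,1/3)$,

$$\mathcal E(C)\sim\frac1{15\ln^2C}.$$

**Remark 2.** The best inscribed polygon with $k$ edges misses area asymptotic to $\Lambda^3/(12k^2)$ under a smooth, strictly curved arc [13]. On the range $[0,\alpha]$, therefore, $C$ vectors are worth an ideal rating scale with $\ln C/\sqrt{6\kappa_d}$ grades.

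The adaptive rule of [3] assigns $C=O(\ln n^+)$ vectors to a user with $n^+$ positive items. Under Cor. 1, its regret is at least of order $(\ln\ln n^+)^{-2}$, whatever loss, regularizer or sampler is used to train the user vectors.

The next result describes all asymptotically optimal users.

**Theorem 2 (Optimal Arrangement).** Suppose $\Lambda(0,\alpha)>0$, $|A_C|\le C$, and $\mathrm{Reg}(A_C)\sim\mathcal E(C)$. Put

$$\psi(u)=\frac{\Lambda(\min(u,\alpha),\alpha)}{\Lambda(0,\alpha)}.$$

Then

$$\frac{-d\ln D_{A_C}(Y)}{\ln C}\longrightarrow\psi(U)\quad\text{in probability}.$$

An item of ideal rank $u$ thus lies at distance about $C^{-\psi(u)/d}$ from its nearest vector. In optimal quantization, the exponent is $1/d$ throughout.

**Remark 3.** Re-embed the items by any fixed smooth diffeomorphism of $\mathbb R^d$ that keeps $\bar\Omega$ in the interior of $\mathbb B$. This preserves Assumption 1, the curve $\mathrm{ROC}^*$, and the minority peak. The limit in Thm. 1 is therefore at least $\frac12\Lambda(0,u_0)^3$ for every such embedding.

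## 6 Polynomial Rates with a Spare Coordinate

The slow rate arises because every vector has score zero at its own location. A coordinate that items do not use gives each vector an adjustable offset.

**Proposition 2.** Under Assumption 1, place the items at $(x,0)\in\mathbb R^{d+1}$. There are $C$ user vectors in the ball of radius $r$ with regret $O(C^{-1/d})$. If $\eta(Y)$ has a bounded density, the regret is $O(C^{-2/d})$.

The proof is in Appendix B. For the user of Sec. 4.1, the regret drops from about $1/(15\ln^2C)$ to $O(C^{-2})$.

## 7 Conclusion

When items fill a region of the embedding space, nearest-vector ranking of a user with a minority interest improves only as $1/\ln^2C$. The leading constant factors into a dimensional term and the cube of an affine arclength of the optimal ROC curve. An offset for each vector removes the obstruction.

The results are asymptotic in $C$, with the dimension and item embedding fixed. They do not predict performance for a few vectors in high dimension, and they do not cover item embeddings that change with $C$. The exact value of $\kappa_d$ for $d\ge2$ remains open.

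## Appendix A: Approximation Bounds and Their Proofs

### A.1 Preliminary Lemmas

For a score $S$ with rank $V$, put

$$\Gamma(t,b)=\min(t,b)-\Pr[U\le t,V\le b],\qquad G(t)=\Pr[U\le t<U',\ S'<S].$$

Note that $\Gamma(t,b)$ equals $\Pr[U\le t,V>b]$ when $t\le b$, and $\Pr[U>t,V\le b]$ when $t\ge b$.

**Lemma 1 (Regret and Ranks).**

(a) $\mathrm{Reg}(S)=\int\!\int_0^\beta\Gamma(t,b)\,db\,\mu(dt)$.

(b) For $t\le\beta$,

$$\int_0^\beta\Gamma(t,b)\,db=\Pr[U\le t<U',\ V'<\min(V,\beta)]-\tfrac12\Pr[U\le t,V>\beta]^2 .$$

For every $t$, the left side is at most $G(t)$.

(c) If $0<a<a'\le\beta$ and $\mu((a,a'))>0$, there is a constant $c$, independent of $S$, such that

$$\Pr[U\le a,V>a']+\Pr[U>a',V\le a]\le c\,\mathrm{Reg}(S).$$

*Proof.* (a) Substitute $w(U)=w(1-)+\int\mathbf 1\{U<t\}\,\mu(dt)$ into both ROC curves.

(b) Direct integration gives

$$\int_0^\beta\Gamma(t,b)\,db=\mathbb E[\min(V,\beta);U\le t]-t^2/2 .$$

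The expectation equals $\Pr[U\le t,V'<\min(V,\beta)]$. By symmetry, the part of this event with $U'\le t$ has probability $t^2/2-\frac12\Pr[U\le t,V>\beta]^2$. This proves the identity. The inequality follows from the case $\beta=1$, since $\Gamma\ge0$.

(c) For $a<t<b<a'$ we have $\Gamma(t,b)\ge\Pr[U\le a,V>a']$. For $a<b<t<a'$ we have $\Gamma(t,b)\ge\Pr[U>a',V\le a]$. Both triangles have positive measure in (a). ∎

**Lemma 2 (Voronoi Rays).**

(a) Let $A$ be finite and $0<\theta\le1$. Contract each Voronoi cell toward its site by the factor $\theta$. This map multiplies $D_A$ by $\theta$ and volumes by $\theta^d$.

(b) Let $A$ be periodic and locally finite, and let $X$ be uniform on a period cell. Let $R$ be the length of the ray from the nearest site, through $X$, to the boundary of its Voronoi cell. Then $D_A(X)=RW^{1/d}$, where $W$ is uniform on $[0,1]$ and independent of $R$. Consequently,

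$$\Pr[(1-\epsilon)t\le D_A(X)\le t]\le d\epsilon .$$

If $A$ is $\delta$-separated, then also $\Pr[D_A(X)\le t]\le(2t/\delta)^d$.

(c) (Kneser [17].) For nonempty compact $K$, the function $t\mapsto\operatorname{vol}K_t$ is locally Lipschitz on $(0,\infty)$. In particular, $\{D_K=t\}$ is null for $t>0$.

*Proof.* (a) Each cell is convex and contains its site, so it is mapped into itself.

(b) Given the cell and the direction, the distance has density $d\,s^{d-1}/R^d$ on $[0,R]$. This gives the representation and the first bound. The second uses $R\ge\delta/2$.

(c) Apply (a) to increasing finite sets whose union is dense in $K$. It follows that $t^{-d}\operatorname{vol}\{D_K<t\}$ is nonincreasing. Since the volume itself is nondecreasing, the claim follows. ∎

### A.2 Key Lemmas

**Lemma 3 (Regular Codes).** At an extra cost $O_d(H^{-3})$, any $H$-code can be made *regular*. This means that its sets are $L\mathbb Z^d$-periodic, have covering radius at most $dH^3$, and are $\delta$-separated with $\delta=e^{-H/d}H^{-3}$.

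*Proof.* Periodize $\mathcal A\cap[0,L)^d$ and add the cubic lattice of spacing $L/\lceil L/H^3\rceil\in[H^3/2,H^3]$. The output changes only if $X$ is within distance 1 of that lattice or of the cube's boundary. This has probability $O_d(H^{-3})$. Call the resulting distance $D_1$.

Next, greedily pass to a maximal $\delta$-separated subset on the torus. Distances increase by at most $\delta$, and the code is now regular.

Suppose a pair with $\bar D_1<\bar D_1'$ becomes an error. Then $t=\bar D_1'$ exceeds $e^{-H/d}$, and

$$(1-H^{-3})t\le t-\delta\le D_1<t .$$

Since $t$ is independent of $D_1$, Lemma 2(b) bounds the probability by $dH^{-3}$. ∎

**Lemma 4.** $\kappa_d\ge1$.

*Proof.* It suffices to consider regular codes of cost at most $H^{-2}$. By Lemma 2(b), $d\ln D=\xi+\ln W$, where $\xi=d\ln R$ and $W$ is independent of $(Z,\xi)$.

An event of probability $\pi_0$ on which the output is constant contributes at least $\pi_0^3/6$ to the cost, because $Z$ has density 1. So clipping has probability $o(1)$. If $\xi<-H$, clipping is certain. If $\xi>1$, it has probability at least $1-1/e$. Hence $\Pr[-H\le\xi\le1]\to1$.

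Let $V$ be the rank of $D$. The cost is at least

$$\mathbb E[(Z'-Z)_+;D'<D]=\tfrac13-\mathbb E[ZV].$$

Now $\mathbb E[V\mid Z,\xi]$ is a nondecreasing function of $\xi$, determined by the law of $\xi$. By the rearrangement inequality, the right side is smallest when $\xi=\Xi(Z)$, where $\Xi$ is the quantile function of $\xi$. The difference $\ln W-\ln W'$ has the Laplace law. The cost is therefore at least

$$\frac12\iint_{z<z'}(z'-z)\,e^{-(\Xi(z')-\Xi(z))}\,dz\,dz'.$$

Fix $0<\epsilon<1/3$. For large $H$, $\Xi$ varies by at most $H+1$ on $[\epsilon,1-\epsilon]$. For $0<x\le\epsilon$, telescoping gives

$$\int_\epsilon^{1-2\epsilon}(\Xi(z+x)-\Xi(z))\,dz\le x(H+1).$$

By Jensen's inequality, the cost is at least

$$\frac{1-3\epsilon}2\int_0^\epsilon x\,e^{-x(H+1)/(1-3\epsilon)}\,dx=\frac{(1-3\epsilon)^3-o(1)}{2H^2}.$$

Let $\epsilon\to0$. ∎

### A.3 Proof of the Main Results

#### A.3.1 Proof of Prop. 1

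The lower bound is Lemma 4. For the upper bounds, let $\Pi$ be a uniformly translated lattice or a stationary Poisson process, independent of $Z$. Put $H_0=H-2\sqrt H$ and

$$\mathcal A=e^{-(H_0(1-Z)+\sqrt H)/d}\,\Pi .$$

Then $d\ln D=-H_0(1-Z)-\sqrt H+\zeta$, where $\zeta$ is independent of $Z$ and distributed as $d\ln D_\Pi(0)$. Since $\zeta$ has exponential tails, clipping has probability $o(H^{-2})$. Up to this error, the cost is at most

$$\int_0^\infty x\Pr[\zeta-\zeta'\ge H_0x]\,dx=\frac{\operatorname{Var}\zeta}{2H_0^2}.$$

Thus $\kappa_d\le\operatorname{Var}\zeta$. Up to additive constants, we have three cases.

- For the Poisson process, $\zeta$ is the logarithm of an exponential variable, with variance $\pi^2/6$.
- For $\mathbb Z$, $\zeta=\ln W$, with variance 1.
- For the hexagonal lattice, $\zeta=\ln W+\ln(1+y^2)$, with $y$ independent of $W$ and uniform on $[0,1/\sqrt3]$. The variance is at most $1+\operatorname{Var}(y^2)=1+4/405$. ∎

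#### A.3.2 Proof of Thm. 1: Lower Bound

From now on, $T=\ln C$ and $\ell=T^{-6}$. A *cube* is a cell of the grid of side $\ell$. By Assumption 1, $p$ and $q$ differ from their cube averages by $O(\ell)$ in $L^1$. Implied constants never depend on $C$.

We may assume $\Lambda(0,\alpha)>0$. Consider any sequence of sets $A=A_C$ with $\mathrm{Reg}(A)=O(T^{-2})$. Let $\tau(b)$ be the $b$-quantile of $D_A(Y)$.

**Step 1: $\tau(b)\to0$ for $b<\alpha$.** Pass to a subsequence on which $A\to K$ in Hausdorff distance. The functions $\mathrm{ROC}^*-\mathrm{ROC}_A$ are nonnegative and uniformly Lipschitz, and their integrals over $[0,\beta]$ tend to 0. They therefore tend to 0 uniformly there.

For $t>0$, Lemma 2(c) gives $P(A_t)\to P(K_t)$ and $Q(A_t)\to Q(K_t)$. Hence $P(K_t)=\mathrm{ROC}^*(Q(K_t))$ whenever $Q(K_t)<\beta$. The case $t=0$ follows by letting $t\downarrow0$.

So $K$ is a core, and $Q(K)\ge\alpha$. Since $D_A\to0$ uniformly on $K$, the claim follows.

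**Step 2: if $0<b<\alpha$ and $\Lambda(b,\alpha)>0$, then $\tau(b)=O(T^{-k})$ for every $k$.** We first show that

$$\tau(a)=O(T^{-2/d})\,\tau(b)\quad\text{whenever }0<a<b<\alpha\text{ and }\Lambda(a,b)>0.\tag{1}$$

Choose $a<a'<b'<b$ so that all three subintervals have positive affine arclength. The open set $\{x\in\Omega:w(b')<\eta(x)<w(a')\}$ is nonempty, because $v>0$ on a subset of $(a',b')$ of positive measure. On this open set, $a'<U<b'$ almost surely. Fix a ball $O$ whose double $2O$ lies in it.

By Lemma 1(c) and $\inf q>0$, the sets

$$O\cap\{D_A>\tau(b)\}\quad\text{and}\quad2O\cap\{D_A\le\tau(a)\}$$

both have volume $O(T^{-2})$. In particular, $O\cap\{D_A\le\tau(b)\}$ has volume bounded below.

Apply Lemma 2(a) to this last set, with $\theta=\tau(a)/\tau(b)$. Points move by at most $\tau(b)\to0$, so the image lies in $2O\cap\{D_A\le\tau(a)\}$. Thus $\theta^d=O(T^{-2})$, proving (1).

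An interval of positive affine arclength contains any fixed number of consecutive intervals of positive affine arclength. Iterating (1) proves the claim.

**Step 3: choosing bands of ranks.** Fix $\epsilon>0$. By the theorems of Lusin and Egorov, there is a compact $F\subset(0,\alpha)$ such that:

- $v$ is positive and continuous on $F$;
- the difference quotients of $w$ converge uniformly on $F$;
- $\int_Fv^{1/3}>\Lambda(0,\alpha)-\epsilon$.

Remove a small part of positive measure from the right end of $F$. Cut the rest into short pieces and discard the null ones. Trim a small positive measure from both ends of each remaining piece.

This gives nonoverlapping intervals $[a_j,b_j]\subset(0,\alpha)$, $j=1,\dots,k$, in increasing order, with $\Lambda(b_k,\alpha)>0$. It also gives compact sets $E_j\subset(a_j,b_j)$ of measure $m_j>0$, and numbers $\sigma_j>0$, such that:

(i) $w(u)-w(u')\ge\sigma_j(u'-u)$ for all $u<u'$ in $E_j$;

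(ii) $\mu$ gives positive mass to $(a_j,\min E_j)$ and to $(\max E_j,b_j)$;

(iii) $\sum_jm_j\sigma_j^{1/3}\ge\Lambda(0,\alpha)-2\epsilon$.

These choices do not depend on $C$.

**Step 4: each band yields a code.** Let $\tilde Y$ be a fresh uniform point of the cube containing $Y$. Consider the score $\tilde S=D_A(\tilde Y)$, with rank $\tilde V$ and quantiles $\tilde\tau$. Uniformly in $t$,

$$\Pr[\tilde S\le t]=Q(A_t)+O(\ell),\qquad\mathbb E[\eta(Y);\tilde S\le t]=P(A_t)+O(\ell).\tag{2}$$

Hence $\mathrm{Reg}(\tilde S)=\mathrm{Reg}(A)+O(\ell)$.

By (2) and Step 2, applied slightly to the right of $b_k$, we have $\tilde\tau(b_k)\le T^{-10}$ for large $C$. Since $\tilde Y$ has bounded density, a union bound over $C$ balls gives $a_1=O(C\tilde\tau(a_1)^d)$. Therefore the numbers

$$H_j=d\ln\frac{\tilde\tau(b_j)}{\tilde\tau(a_j)}+\sqrt T$$

tend to infinity and satisfy $\sum_jH_j\le(1+o(1))T$.

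Condition on $U\in E_j$, and let $y$ be the lower corner of the cube containing $Y$. Put

$$Z=\frac{|E_j\cap[0,U]|}{m_j},\quad\mathcal A=\frac{A-y}{\tilde\tau(b_j)},\quad X=\frac{\tilde Y-y}{\tilde\tau(b_j)},\quad L=\frac\ell{\tilde\tau(b_j)}.$$

The point $X$ is uniform on $[0,L]^d$ and independent of $(Z,\mathcal A)$, and $L\ge T^4\ge H_j^3$. So this is an $H_j$-code.

Its output is clipped only if $\tilde V\notin(a_j,b_j)$. By (ii) and Lemma 1(c), this has probability $O(T^{-2})$. Thus $\bar D'=\bar D$ has probability $O(T^{-4})$. Moreover, $\bar D'<\bar D$ implies $\tilde V'<\min(\tilde V,\beta)$ almost surely. By (i),

$$\mathbb E\big[(w(U)-w(U'))_+;\ U,U'\in E_j,\ \tilde V'<\min(\tilde V,\beta)\big]\ge\sigma_jm_j^3\Phi_d(H_j)-O(T^{-4}).$$

**Step 5: summing the bands.** Integrate Lemma 1(b) against $\mu$ over the disjoint intervals $[\min E_j,\max E_j]$. On these intervals, the subtracted square is $O(T^{-4})$ by Lemma 1(c). The integral of the first term is at least the expectation just bounded. Therefore

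$$\mathrm{Reg}(A)\ge\Big(\frac{\kappa_d}2-o(1)\Big)\sum_j\frac{\sigma_jm_j^3}{H_j^2}-O(T^{-4}).\tag{3}$$

By Hölder's inequality, the sum is at least $(\sum_jm_j\sigma_j^{1/3})^3/(\sum_jH_j)^2$. Using (iii) and letting $\epsilon\to0$ gives

$$\liminf_{C\to\infty}T^2\mathcal E(C)\ge\frac{\kappa_d}2\Lambda(0,\alpha)^3.\qquad∎$$

#### A.3.3 Proof of Thm. 1: Upper Bound

Fix $\epsilon>0$ and put $\alpha'=\min(\alpha+\epsilon,1)$.

**Step 1: a regular core.** If $\alpha=\beta$, take $K=\mathbb B$.

Otherwise, choose a core $K^0$ and $t_0>0$ with $Q(K^0_{t_0})<\min(\beta,\alpha')$, and take $K=K^0_{t_0}\cap\mathbb B$. By convexity of $\mathbb B$, we have $D_K=(D_{K^0}-t_0)_+$ on $\mathbb B$.

In both cases $K$ is a core, and Lemma 2(c) shows that $t\mapsto Q(K_t)$ is Lipschitz on $[0,\infty)$. Let $a=Q(K)$. Since $P(K)=\mathrm{ROC}^*(a)$, we can break ties in $U$ so that $\{Y\in K\}=\{U\le a\}$ almost surely.

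**Step 2: allocating resolution.** There is a continuous $\phi>0$ on $[0,1]$ with

$$\int_0^1\phi=1,\qquad\int_{(0,\alpha']}\phi^{-2}\,d\mu\le\Lambda(0,\alpha')^3+\epsilon.\tag{4}$$

To see this, let $\phi_n$ be $v^{1/3}\mathbf 1_{(0,\alpha']}$ clipped to $[1/n,n]$. Reset it to $n$ on a Lebesgue-null set carrying the singular part of $\mu$. Then

$$\int_0^1\phi_n\to\Lambda(0,\alpha'),\qquad\int_{(0,\alpha']}\phi_n^{-2}\,d\mu\le\Lambda(0,\alpha')+M/n^2 .$$

Apply Lusin's theorem, for the sum of Lebesgue measure and $\mu$, to approximate $\phi_n$ by a continuous function with the same bounds. Normalizing gives (4).

**Step 3: an idealized score.** Choose a large $H$ and a regular $H$-code of cost at most $(\kappa_d+\epsilon)/(2H^2)$. This code is fixed as $C\to\infty$. Put

$$\hat H=H+\ln\big((2dH^6)^dH^3\big),\qquad N=\Big\lfloor\frac{T-13d\ln T}{\hat H}\Big\rfloor,\qquad\lambda(z)=\frac{\ell^2}L\,e^{-(N-\lfloor z\rfloor)\hat H/d}.$$

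For real $z$, let $\Pi(z)=\lambda(z)\mathcal A$, where $\mathcal A$ is drawn from the code conditionally on $Z=z-\lfloor z\rfloor$. Let $S(z)$ be the distance to $\Pi(z)$ from a uniform point of its period cell. For $z<N+1$, the period is at most $\ell^2$ and $S(z)\le d\ell^2$.

For $z<z'$, let $\mathrm{err}(z,z')=\Pr[S(z')<S(z)]$, with independent draws. This function does not depend on $C$, and it is unchanged when both arguments increase by 1. If $\lfloor z'\rfloor-\lfloor z\rfloor=n\ge1$, regularity and Lemma 2(b) give

$$\mathrm{err}(z,z')\le(2dH^3/\delta)^de^{-n\hat H}=H^{-3}e^{-(n-1)\hat H}.\tag{5}$$

Pairs with the same integer part are controlled by the cost of the code. Hence

$$c_0:=\int_0^1\!\!\int_z^\infty(z'-z)\,\mathrm{err}(z,z')\,dz'\,dz\le\frac{\kappa_d+\epsilon}{2H^2}+O_d(H^{-3}).$$

We take $H$ large enough that $c_0\hat H^2\le\kappa_d/2+\epsilon$.

For a shift $\Theta\in[0,1)$, put $z(u)=N\int_0^u\phi+\Theta$ and $S^\circ=S(z(U))$. Let $G^\circ$ be the function $G$ of this score. We claim that, for uniform $\Theta$,

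$$\mathbb E_\Theta G^\circ(t)\le\frac{c_0+o(1)}{N^2\phi(t)^2}\quad\text{uniformly in }t.\tag{6}$$

Indeed, $G^\circ(t)=\iint_{u\le t<u'}\mathrm{err}(z(u),z(u'))\,du\,du'$. By (5), pairs with $z(u')-z(u)>\sqrt N$ contribute $o(N^{-2})$. For the other pairs, uniform continuity gives $\phi(u)\phi(u')=(1+o(1))\phi(t)^2$. Changing variables now gives (6), because the function

$$y\mapsto\iint_{z\le y<z'}\mathrm{err}(z,z')\,dz\,dz'$$

is 1-periodic with mean $c_0$.

Define $S^*=S^\circ$ when $U\le a$, and $S^*=1+U$ otherwise. We bound its regret through Lemma 1(a). For $t\le\alpha'$, the inner integral is at most $G^\circ(t)$ by Lemma 1(b). For $t>\alpha'$ there are two cases.

- If $\alpha<\beta$, then $t>a$. The function $G$ of $S^*$ vanishes at $t$, and so does the inner integral.
- If $\alpha=\beta$, the inner integral is at most $\Pr[U>\beta+\epsilon,V\le\beta]$. Given $V\le\beta$, an independent item has $U'\le\beta+\epsilon/2$ and $V'>V$ with probability at least $\epsilon/2$. By (5), the displayed probability is therefore exponentially small in $N$.

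Combining (4) and (6), we can fix $\Theta$ so that

$$T^2\,\mathrm{Reg}(S^*)\le(\kappa_d/2+\epsilon)(\Lambda(0,\alpha')^3+\epsilon)+o(1).\tag{7}$$

**Step 4: realizing the score with $C$ vectors.** Let $\mathcal G$ consist of the cubes that lie in $\mathbb B$ and are within distance $\sqrt d\,\ell$ of $K$. Every point of $K$ is within $\sqrt d\,\ell$ of such a cube, as one sees by moving it toward the origin. For large $C$, these cubes cover $K\cap\Omega$. By Step 1, their union differs from $K$ by $Q$-mass $O(\ell)$.

Independently for each $B\in\mathcal G$, draw $U_B$ from the law of $U$ given $Y\in B$. If $Q(B)=0$, draw it uniformly. Then draw $\Pi_B$ distributed as $\Pi(z(U_B))$, and set

$$A=\bigcup_{B\in\mathcal G}(\Pi_B\cap B).$$

Each $\Pi_B$ is $\delta\lambda(0)$-separated, so

$$|A|=O(\ell^{-2d}e^{N\hat H})=O(CT^{-d})\le C$$

for large $C$. Every cube of $\mathcal G$ contains a vector, so $|D_A-D_K|\le2\sqrt d\,\ell$.

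*Ranks $a\le b<\beta$.* Choose $t\ge0$ with $Q(K_t)=b$. Then

$$K_t\subset A_{t+2\sqrt d\ell}\subset K_{t+4\sqrt d\ell}.$$

Since $K$ is a core and $Q(K_t)$ is Lipschitz in $t$, we get $\mathrm{ROC}_A(b)\ge\mathrm{ROC}^*(b)-O(\ell)$.

*Ranks $b<\min(a,\beta)$.* Let $\tau\le d\ell^2$ be the $b$-quantile of $S^*$. Let $F_B$ be the fraction of a period cell lying within $\tau$ of $\Pi_B$.

Discard a layer of width $O(\ell^2)$ along the boundary of each cube. On what remains, $A_\tau$ agrees with the $\tau$-neighborhood of $\Pi_B$, and we may use whole period cells. The part of $A_\tau$ outside $\bigcup\mathcal G$ has mass $O(\ell)$. Thus

$$Q(A_\tau)=\sum_BQ(B)F_B+O(\ell),\qquad P(A_\tau)=\sum_BP(B)F_B+O(\ell).$$

The first sum has mean $\Pr[Y\in\bigcup\mathcal G,S^\circ\le\tau]=b+O(\ell)$. By independence, its variance is at most $\max_BQ(B)=O(\ell)$.

The second sum has mean $\mathrm{ROC}_{S^*}(b)+O(\ell)$. This holds because $\eta$ varies by $O(\ell)$ on each $B\cap\Omega$.

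Since $\mathrm{ROC}_A(b)\ge P(A_\tau)-M|Q(A_\tau)-b|$, it follows that

$$\mathbb E\,\mathrm{ROC}_A(b)\ge\mathrm{ROC}_{S^*}(b)-O(\sqrt\ell).$$

Both estimates are uniform in $b$, so $\mathbb E\,\mathrm{Reg}(A)\le\mathrm{Reg}(S^*)+O(T^{-3})$. Some realization of $A$ satisfies this bound. Apply (7) and let $\epsilon\to0$. ∎

#### A.3.4 Proof of Cor. 1

Suppose a core $K$ has $Q(K)<u_0$. The function $t\mapsto Q(K_t)$ is continuous and reaches 1. Choose $0<t_1<t_2$ with

$$0<Q(K_{t_1})<u_0,\qquad Q(\eta\ge\eta(x_0))<Q(K_{t_2})<\beta .$$

Up to null sets, an optimal set of mass $b$ lies between $\{\eta>w(b)\}$ and $\{\eta\ge w(b)\}$. Hence $K_{t_1}$ misses almost all of a neighborhood of $x_0$, and $K_{t_2}$ contains almost all of one. So $0<t_1\le D_K(x_0)\le t_2$.

Move slightly from $x_0$ toward a nearest point of $K$. This gives $x_1\in\Omega$ with $D_K(x_1)<D_K(x_0)$ and $\eta(x_1)<\eta(x_0)$. For $t$ strictly between the two distances, $K_t$ contains a neighborhood of $x_1$ and misses a neighborhood of $x_0$.

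Exchanging small parts of these neighborhoods of equal $Q$-mass increases $P(K_t)$. Since $Q(K_t)<\beta$, this contradicts the definition of a core. Thus $\alpha\ge u_0$.

It remains to show $\Lambda(0,u_0)>0$. Since $\Omega$ is connected, $\eta$ is not locally constant on $\{\eta>\eta(x_0)\}$. So $\nabla\eta\ne0$ on a subset of positive measure. By the coarea formula, the law of $\eta(Y)$ has a nonzero absolutely continuous part above $\eta(x_0)$.

Its distribution function therefore has a finite positive derivative on a set of such levels with positive probability. At the corresponding ranks, which lie in $(0,u_0)$, $v$ is the reciprocal of that derivative. Hence $\Lambda(0,u_0)>0$. ∎

#### A.3.5 Proof of Thm. 2

Fix $u\in(0,1)$ and put $f_C(u)=-d\ln\tau(u)/T$. We have $cC^{-1/d}\le\tau(u)\le2r$ for some $c>0$. So every subsequential limit $f$ of $f_C(u)$ lies in $[0,1]$.

Along such a subsequence, repeat A.3.2, choosing the bands separately on the two sides of $u$. By (2), the bands to the left satisfy $\sum H_j\le(1-f+o(1))T$. Those to the right satisfy $\sum H_j\le(f+o(1))T$.

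Apply Hölder's inequality to each group in (3), and compare with Thm. 1. This gives

$$\frac{(1-\psi(u))^3}{(1-f)^2}+\frac{\psi(u)^3}{f^2}\le1,$$

where a term with zero numerator is omitted. The left side has minimum 1, attained only at $f=\psi(u)$. Hence $f_C\to\psi$ pointwise.

Since $V$ is uniform, $f_C(V)-\psi(V)\to0$ in probability. Also $D_A(Y)=\tau(V)$ almost surely.

Finally, fix $n$ and choose $u_1<\dots<u_{n-1}$ in $(0,\alpha)$ with $\psi(u_i)=1-i/n$. By Lemma 1(c), with probability tending to 1 no interval $(u_i,u_{i+1})$ separates $U$ from $V$. In that event, $|\psi(U)-\psi(V)|\le2/n$. Since $n$ is arbitrary, the theorem follows. ∎

## Appendix B: Proof of Prop. 2

Choose at most $C$ points $x_c\in\Omega$ forming a $\rho$-net of $\Omega$, with $\rho=O(C^{-1/d})$. Use the vectors

$$\boldsymbol g^c=\Big(x_c,\sqrt{\rho\,(M-\eta(x_c))}\Big),$$

which have norm at most $r$ for large $C$. The DPCML score $s$ satisfies

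$$\frac{s(x)}\rho=\min_c\Big\{\frac{\|x-x_c\|^2}\rho+M-\eta(x_c)\Big\}.$$

Let $J$ be the Lipschitz constant of $\eta$. Using the nearest net point for the upper bound, and $y^2/\rho-Jy\ge-J^2\rho/4$ for the lower bound, we get

$$-\frac{J^2\rho}4\le\frac{s(x)}\rho-(M-\eta(x))\le(1+J)\rho .$$

Two items can therefore be misordered only if their preferences differ by at most $\Delta=(1+J/2)^2\rho$. By Lemma 1(a) and (b), the regret is at most

$$\mathbb E[(\eta(Y)-\eta(Y'))_+;\ s(Y')<s(Y)]\le\Delta\Pr[|\eta(Y)-\eta(Y')|\le\Delta].$$

This is $O(\rho)$ in general, and $O(\rho^2)$ when $\eta(Y)$ has a bounded density. ∎
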